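# OPTIMAL ADAPTIVE POLICIES FOR MARKOV DECISION PROCESSES WITH COUNTABLY MANY STATES

Claude

*Autonomous unpublished manuscript*

We determine the optimal growth of the regret for a class of Markov decision processes with a countable state space, possibly unbounded rewards, and a separate unknown transition vector for every state-action pair. The class contains all finite irreducible models, uniformly stable one-dimensional queues with bounded jumps, and multidimensional systems with restarts. When the nonoptimal actions are separated from the optimal ones, the formula of Burnetas and Katehakis remains valid provided that, at each state, the horizon is multiplied by the stationary probability of that state. An index policy built on local solutions of the optimality equations attains it. For a queue with linear holding cost, the optimal regret is an explicit constant times $\log^3N$.

*Key words.* Markov decision processes, countable state space, adaptive control, regret, control of queues.

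## 1. Introduction

Suppose that a Markov decision process (MDP) must be controlled while its transition law $P$ is being learned. For finite irreducible models with known supports, Theorem 1 of Burnetas and Katehakis (1997) shows that the least regret among uniformly fast policies is $\mathbf M(P)\log N+o(\log N)$. Here $\mathbf M(P)=\sum\phi(x,a)/\mathbf K(x,a)$, the sum is over nonoptimal pairs, $\phi$ is the loss caused by one use of a pair, and $\mathbf K$ is its information distance from optimality.

In this paper the finiteness of the state space is removed. The series $\mathbf M(P)$ then diverges even for a simple queue. Theorem 1 shows that $\mathbf M(P)\log N$ has to be replaced by

$$\mathbf M_N(P)=\sum_{(x,a)\ \mathrm{nonoptimal}}\frac{\phi(x,a)}{\mathbf K(x,a)}\,\log^+\!\big(N\mu(x)\big),\tag{1.1}$$

where $\mu$ is the stationary law of an optimal policy. If the state space has growth exponent $d$ and the rewards have growth exponent $\kappa$, our upper and lower bounds agree with (1.1) up to $o(\log^{1+d+\kappa}N)$. For a finite state space, $d=\kappa=0$ and all our hypotheses follow from irreducibility. We then recover the lower bound of Burnetas and Katehakis and its attainment, by a different policy.

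Exact regret constants originate with Lai and Robbins (1985), and were obtained for controlled chains with a finite parameter set by Agrawal, Teneketzis and Anantharam (1989). Since 1997, unknown supports have been treated by Tewari and Bartlett (2008) and, with the optimal constant, by Pesquerel and Maillard (2022). Ok, Proutiere and Tranos (2018) allow coupled parameters. Boone and Maillard (2025) and Boone (2025) replace irreducibility by communication. All these MDP results concern finitely many states. Graves and Lai (1997) admit a general state space, but compete with finitely many uniformly recurrent control laws.

For large or infinite queueing models, Anselmi, Gaujal and Rebuffi (2022) give a bound of order $\sqrt N$, up to logarithms, whose leading term does not depend on the buffer size. Adler and Subramanian (2023) give a Bayesian bound of that order for parametric families on countable spaces. We know of no earlier exact regret asymptotics for an MDP with infinitely many states, each having its own unknown transition probabilities.

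Burnetas and Katehakis remark that their policies would have regret $O(\log N)$ on a countable space if certain intermediate claims remained true. Example 1 shows that this order is unattainable in general. They also observe that, in a finite model, the number of visits to the current state may replace the time in the index. On an infinite space that choice affects the leading constant.

The main difficulty is that new states never stop appearing, so the differential rewards are never accurately known everywhere. Moreover, only $o(\log N)$ observations per state may be wasted. We solve the estimated optimality equations in a slowly growing window around each state, and show that such a solution is accurate at the center. Each state then requests from its neighbors the observations needed to verify its own solution.

The model is described in §2, and the policies and main theorem in §3. In §4 we study state frequencies and local solutions. The lower bound is proved in §5 and the upper bound in §6. In §7 the assumptions are verified for three families of models. Appendix A proves Lemmata 1 to 4, and Appendix B contains two examples.

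## 2. The countable state model

Let $S$ be finite or countable, and denote the initial state by $0$. The finite action sets $A(x)$, the rewards $r(x,a)$ and the finite supports $S^+(x,a)$ are known. The transition vector $p_x(a)=[p_{xy}(a)]$ is an unknown member of $\Theta(x,a)$, the set of strictly positive probability vectors on $S^+(x,a)$.

Policies may be randomized and history dependent. We write $X_t,A_t$ for the state and action in period $t$. The counts $T_N(x)$ and $T_N(x,a)$ refer to periods $0,\dots,N-1$. The initial state is shown as a subscript of $\mathbf P$ or $\mathbf E$ when needed. Put

$$\tau(D)=\min\{t\ge0:X_t\in D\},\qquad \tau^+(x)=\min\{t\ge1:X_t=x\}.$$

A *loop* at $x$ is the stretch from one visit to $x$ up to, but excluding, the next. A loop at $0$ is an *excursion*.

Draw an arc $x\to y$ if $y\in S^+(x,a)$ for some $a$. Say that $y$ is *within $n$ arcs of* $x$ if a directed path of length at most $n$ leads from $x$ to $y$. Let $|x|<\infty$ be the length of a shortest path from $0$ to $x$, and let

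$$B_n(x)=\{y:\ y\text{ is within $n$ arcs of $x$ or of }0\}.$$

Fix exponents $d,\kappa\ge0$, with $\kappa=0$ if $d=0$, and put $w(x)=(1+|x|)^\kappa$. If $y$ is within $n$ arcs of $x$, then $w(y)\le(1+n)^\kappa w(x)$.

### 2.1. Assumptions and unobservable quantities

**ASSUMPTION (A).** There is an integer $m\ge2$ such that the following hold for all states, actions and policies.

1. $|A(x)|\le m$, $|r(x,a)|\le mw(x)$, and $p_{xy}(a)\ge1/m$ on $S^+(x,a)$. For every $n$, at most $m(1+n)^d$ states have $|x|\le n$.
2. If $x\to y$, then $\mathbf P_x[\tau(y)\le m]\ge1/m$.
3. $\mathbf E_0\,e^{\tau^+(0)/m}\le m$.
4. To each $x$ correspond a state $x^-$ and sets $Z(x)$, $D(x)$, independent of the policy. The set $Z(x)$ contains $x$ and its successors and lies within $m$ arcs of $x$. Moreover $x^-\in D(x)\subseteq Z(x^-)$, and with $\tau=\tau(D(x))$,
$$\mathbf E_y\,e^{\tau/m}\le m,\qquad \mathbf P_y[X_\tau=x^-]\ge1/m,\qquad y\in Z(x).$$

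Conditions (2) and (3) are uniform forms of irreducibility and stability. Condition (4) says that paths starting near $x$ soon pass through a common gate. In a queue, the gate is a set of slightly smaller queue lengths. Uniform ergodicity is not required.

Let $\mathscr P_m$ be the set of laws satisfying (A) with constant $m$, and let $\mathscr P=\bigcup_m\mathscr P_m$. The controller uses $\kappa$, but need not know $m$, $d$ or the gates.

The positive constants $c,C$ depend only on $m,d,\kappa$, and on $\delta$ where a number $\delta$ has been fixed. In statements about a fixed separated law (defined below) they may depend on that law. They never depend on the state, action, horizon or policy.

Write $\mathscr L(x,a;q,h)=r(x,a)+qh$, where $qh=\sum_yq(y)h(y)$.

**LEMMA 1.** *Let $P\in\mathscr P_m$.*

(i) *Under any policy, $\mathbf P_x[\tau(y)<\tau^+(x)]\ge e^{-Cn}$ for $n\ge1$ and $y\in B_n(x)\setminus\{x\}$.*

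(ii) *Under any policy, $\mathbf P_0[|X_t|\ge n]\le Ce^{-n/m}$. From any fixed initial state, every moment of $|X_t|$ is bounded in $t$.*

(iii) *There are $g$ and $h$, with $|g|\le C$ and $|h(x)|\le C(1+|x|)^{\kappa+1}$, such that*
$$g+h(x)=\max_a\mathscr L(x,a;p_x(a),h),\qquad x\in S.\tag{2.1}$$

(iv) *If $x\to y$, then $|h(y)-h(x)|\le Cw(x)$.*

Define $\phi(x,a)=\phi(x,a;P)=g+h(x)-\mathscr L(x,a;p_x(a),h)$, so that $0\le\phi(x,a)\le Cw(x)$. A pair is *optimal* if $\phi(x,a)=0$.

Call $P$ *separated* if only finitely many states have more than one optimal action, and

$$\delta_0(P)=\inf\{\phi(x,a)/w(x):\phi(x,a)>0\}>0.$$

Every law on a finite space is separated. By Lemma 1(i) and (A3), a stationary policy gives an irreducible positive recurrent chain. Fix one that uses only optimal actions, and let $\mu$ be its stationary law.

For a positive probability vector $p$ and a vector $v$ with $pv<0$, let

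$$K(p,v)=\inf\{\mathbf I(p,q):q\text{ a positive probability vector},\ qv>0\},$$

where $\mathbf I$ is the Kullback–Leibler information and $\inf\emptyset=\infty$. For a nonoptimal pair put

$$v_{x,a}(y)=\frac{r(x,a)+h(y)-g-h(x)}{w(x)}\quad(y\in S^+(x,a)),\qquad \mathbf K(x,a)=K(p_x(a),v_{x,a}).$$

For finite $S$ this is the constant of Burnetas and Katehakis (1997), by their Lemma 1. With $1/\infty=0$, formula (1.1) is now defined.

If $\phi(x,a)\ge\delta w(x)$, then $(p_x(a),v_{x,a})$ lies in

$$\mathscr K_\delta=\{(p,v):\min p\ge1/m,\ \|v\|_\infty\le C,\ pv\le-\delta\}.$$

This is a finite union of compact sets, one for each size of the support.

**LEMMA 2.** (i) *The function $1/K$ is finite and continuous on its domain.*

(ii) *For $\delta,\epsilon>0$ there is $\delta_1>0$ with the following property. If $(p,v)\in\mathscr K_\delta$ and $1/K(p,v)\ge\epsilon$, then some probability vector $q$ satisfies*
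$$\min q\ge\delta_1,\qquad qv\ge\delta_1,\qquad \mathbf I(p,q)\le(1+\epsilon)K(p,v).$$

### 2.2. The optimality criterion

Let $V_N^\pi(P)$ be the expected reward of $\pi$ in $N$ periods. The regret is $R_N^\pi(P)=\sup_{\pi'}V_N^{\pi'}(P)-V_N^\pi(P)$.

In the finite theory, a policy is uniformly fast if its regret is $o(N^\alpha)$ for all $\alpha>0$ and all laws. On an infinite space there may be no such policy, because of arbitrarily close ties (Example 2). We therefore count only errors of a given size, as in the lenient regret of Merlis and Mannor (2021). Let

$$Y_N^\delta(P)=\#\{t<N:\phi(X_t,A_t;P)\ge\delta w(X_t)\}.$$

Let $Q(x,a;P,q)$ denote $P$ with the vector $p_x(a)$ replaced by $q$.

A policy $\pi$ is *uniformly fast* (UF) if the following holds. Take any $P\in\mathscr P$ and $\delta>0$. For each pair choose one vector $q_{x,a}\in\Theta(x,a)$ with entries at least $\delta$, and put $Q_{x,a}=Q(x,a;P,q_{x,a})$. Then

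$$\sup_{(x,a)}\mathbf E^{\pi,Q_{x,a}}\,Y_N^\delta(Q_{x,a})=o(N^\alpha)\qquad\text{for all }\alpha>0.\tag{2.2}$$

Lemma 4 shows that these laws belong to $\mathscr P$. Condition (2.2) asks that the policy cope with a change in a single transition vector, wherever the change occurs. For finite $S$ the supremum is over finitely many laws. By Proposition 1 below, the definition is then equivalent to the usual one for the given initial state.

### 2.3. Stages and estimators

Stage $j\ge2$ consists of the periods with $2^{j-1}<\log t\le2^j$, and the earlier periods form stage 1. In stage $j$ we use

$$\lambda=2^j,\qquad k=\lceil\sqrt j\,\rceil,\qquad \varepsilon=\lambda^{-1/8}.$$

Note that $k\to\infty$, while $e^{Ck}=\lambda^{o(1)}$ for every $C$.

The states that follow successive uses of a pair $(y,b)$ may be regarded as an i.i.d. sequence with law $p_y(b)$. In period $t$, let $n(y,b)=\min\{T_t(y,b),\lambda^2\}$, and let $\hat p_y(b)$ be the empirical law of the first $n(y,b)$ of them.

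A pair is *saturated* if $T_t(y,b)\ge\lambda^2$. A state $y$ is *ready* if $T_t(y,b)\ge\sqrt\lambda$ for all $b\in A(y)$.

## 3. Local index policies and the main theorem

The *window* of $x$ is $B_{2k}(x)$. It contains at most $e^{Ck}$ states, and is called ready if all of them are ready.

Suppose the window of $x$ is ready. A *local solution at $x$* is a number $\hat g$ and a function $\hat h$ on $B_{2k+1}(x)$ such that, for all $y$ in the window and all arcs $y\to z$,

$$|\hat h(z)-\hat h(y)|\le kw(y),\qquad \Big|\max_b\mathscr L(y,b;\hat p_y(b),\hat h)-\hat g-\hat h(y)\Big|\le\varepsilon w(y).\tag{3.1}$$

Once the maximizing actions are specified, this is a finite system of linear inequalities. If solutions exist, one is selected by a fixed rule that depends only on $x$, the stage and the estimates in the window.

Define the *level* of $x$ and the *indices* that $x$ assigns by

$$\ell_t(x)=\lceil\log(1+T_t(x))\rceil+\sqrt\lambda,$$

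$$\mathbf U^x(y,b)=\max\big\{\mathscr L(y,b;q,\hat h):\ n(y,b)\,\mathbf I(\hat p_y(b),q)\le\ell_t(x)\big\},\tag{3.2}$$

where $q$ ranges over all probability vectors on $S^+(y,b)$.

A state $x$ with a ready window *requests* an unsaturated pair $(y,b)$ in either of two cases:

- there is no local solution at $x$, and $y\in B_{2k}(x)$;
- there is one, $y\in B_k(x)$, and $\mathbf U^x(y,b)\ge\hat g+\hat h(y)-\varepsilon w(y)$.

At any time only finitely many states make requests. The class $\Pi_L$ consists of the policies that act as follows in the current state $x$.

(I) If $x$ is not ready, take an action with $T_t(x,a)<\sqrt\lambda$.

(II) Otherwise, if some state requests a pair $(x,a)$, take such an action.

(III) Otherwise, if there is a local solution at $x$, take a *greedy* action, that is, a maximizer of $\mathscr L(x,a;\hat p_x(a),\hat h)$. If there is none, take any action.

The index has the form introduced by Burnetas and Katehakis. Sparse forced sampling combined with a test of the estimated solution appears in Graves and Lai (1997) and Ok et al. (2018). Freezing an estimate after a fixed number of observations is a device of Brafman and Tennenholtz (2002).

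The two radii have different purposes. Verifying a solution on $B_k(x)$ certifies it at $x$. Solving on $B_{2k}(x)$ makes it accurate, with high probability, throughout $B_k(x)$, so that the verification does not call for superfluous observations.

Put $\nu=1+d+\kappa$.

**THEOREM 1.** *Every $\pi_0\in\Pi_L$ is UF. If $P$ satisfies* (A) *and is separated, the following hold as $N\to\infty$.*

(i) *Every UF policy $\pi$ satisfies $R_N^\pi(P)\ge\mathbf M_N(P)-o(\log^\nu N)$.*

(ii) *Every $\pi_0\in\Pi_L$ satisfies $R_N^{\pi_0}(P)=\mathbf M_N(P)+o(\log^\nu N)$.*

(iii) *Uniformly over all nonoptimal pairs,*
$$\mathbf E^{\pi_0,P}T_N(x,a)=\frac{\log^+(N\mu(x))}{\mathbf K(x,a)}+o(\log N).$$

(iv) *Suppose there are $c_1,C_1>0$ such that, for all large $n$, at least $c_1n^d$ states with $|x|\le n$ have a nonoptimal action with $\mathbf K(x,a)\le C_1$. Then $\mathbf M_N(P)$ is of exact order $\log^\nu N$, and for every UF policy $\pi$,*
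$$R_N^{\pi_0}(P)\sim\mathbf M_N(P),\qquad \limsup_{N\to\infty} R_N^{\pi_0}(P)/R_N^\pi(P)\le1.$$

**PROOF.** Theorem 3 in §6 gives the UF property and the upper bound in (iii). Theorem 2 in §5 gives the matching lower bound for every UF policy.

By Proposition 1, states with $|x|>2m\log N$ contribute $O(1)$ to the regret and, for large $N$, nothing to $\mathbf M_N$. Over the remaining states, $\sum\phi(x,a)=O(\log^{d+\kappa}N)$. Multiplying the bounds on the counts by $\phi(x,a)$ and summing proves (i) and (ii). Since $1/\mathbf K$ is bounded by Lemma 2(i), we also have $\mathbf M_N=O(\log^\nu N)$.

For (iv), take $n=\lfloor c\log N\rfloor$ with $c$ small. By (4.1), $\mu(x)\ge N^{-1/2}$ whenever $|x|\le n$. By (A1), at least half of the states in the hypothesis have $w(x)\ge c'n^\kappa$. Each of them contributes at least $\delta_0c'n^\kappa(\log N)/(2C_1)$ to $\mathbf M_N$. Hence $\mathbf M_N\ge c''\log^\nu N$, and the rest follows from (i) and (ii). □

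For finite $S$ we have $\mathbf M_N(P)=\mathbf M(P)\log N+O(1)$, and the hypothesis of (iv) is just $\mathbf M(P)>0$. If $S$ is infinite but only finitely many states offer a choice, (iii) and Proposition 1 again give regret $\mathbf M(P)\log N+o(\log N)$.

## 4. Regret, state frequencies and local solutions

The results of this section do not depend on the form of the index policies.

**PROPOSITION 1.** *For $P\in\mathscr P_m$ and any policy,*
$$\Big|R_N^\pi(P)-\sum_{x,a}\phi(x,a)\,\mathbf ET_N(x,a)\Big|\le C,\qquad \sum_{|x|>2m\log N}w(x)\,\mathbf ET_N(x)\le C.$$
*Moreover,*
$$\mu(0)\ge c,\qquad \mu(x)\le Ce^{-|x|/m},\qquad \mu(y)\ge e^{-Cn}\mu(x)\quad(n\ge1,\ y\in B_n(x)).\tag{4.1}$$

**PROOF.** Summing the definition of $\phi$ along the path gives

$$V_N^\pi=Ng+h(0)-\mathbf Eh(X_N)-\sum_{x,a}\phi(x,a)\,\mathbf ET_N(x,a).$$

By Lemma 1(ii) and (iii), $\mathbf E|h(X_N)|\le C$. The last sum is nonnegative, and it vanishes if only optimal actions are used. This proves the first claim. The second follows by summing the tail bound of Lemma 1(ii) over $t<N$.

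The first inequality in (4.1) follows from (A3), and the second from Lemma 1(ii) by averaging over $t$. For the third, $\mu(y)/\mu(x)$ is the mean number of visits to $y$ in a loop at $x$, so Lemma 1(i) applies. □

Let $Y_N$ be the number of nonoptimal actions taken before period $N$. For separated $P$ it equals $Y_N^\delta(P)$ for every $\delta\le\delta_0(P)$.

**PROPOSITION 2.** *Let $P$ be separated and let $\pi$ be any policy.*

(i) *$\mathbf ET_N(x)\le C(N\mu(x)+\mathbf EY_N)$ for all $x$.*

(ii) *Suppose $\mathbf EY_N=o(N^\alpha)$ for all $\alpha>0$, and let $\epsilon>0$. Then, uniformly over $x$ with $N\mu(x)\ge N^{2\epsilon}$,*
$$\mathbf P\big[T_N(x)-Y_N\ge N^{1-\epsilon}\mu(x)\big]\to1.$$

**PROOF.** We first show that every policy using only optimal actions satisfies

$$c\mu(x)\le\mathbf P_0[\text{the first excursion visits }x]\le C\mu(x).\tag{4.2}$$

Let $F$ be the finite set consisting of $0$ and the states with several optimal actions. For $x\in F$, (4.2) follows from Lemma 1(i).

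For $x\notin F$, let $u$ be the maximum of $\mathbf P_z[\tau(x)<\tau(F)]$ over the finitely many successors $z$ of states in $F$. This number is the same for all the policies considered. An excursion reaches the maximizing $z$ with probability at least $c$, so the probability in (4.2) is at least $cu$. A union bound over the visits to $F$ shows that it is at most $u\,\mathbf E_0\tau^+(0)\le Cu$.

It therefore suffices to check (4.2) for the policy that defines $\mu$. For that policy, $\mu(x)$ equals the probability in (4.2), times the mean number of visits to $x$ before $\tau(0)$ when starting from $x$, divided by $\mathbf E_0\tau^+(0)$. The last two quantities lie in $[1,C]$, by Lemma 1(i) and (A3). This proves (4.2).

Now couple an excursion of $\pi$ with one that switches to optimal actions when $\pi$ is first about to take a nonoptimal action. By (4.2), conditionally on the past:

- with probability at most $C\mu(x)$, the excursion reaches $x$ before any nonoptimal action;
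- with probability at least $c\mu(x)$, it visits $x$ or contains a nonoptimal action.

At most $N$ excursions start before period $N$. At most $Y_N$ of them first reach $x$ after a nonoptimal action and before period $N$. Once $x$ is reached, the expected number of visits to it in that excursion is at most $C$. This proves (i).

For (ii), let $n=\lfloor N/\log^2N\rfloor$. By (A3), the first $n$ excursions end before period $N$ with probability tending to one. The number of them that visit $x$ or contain a nonoptimal action dominates a binomial variable with parameters $n$ and $c\mu(x)$. Its mean tends to infinity uniformly in $x$. Also $Y_N\le N^\epsilon\le N^{1-\epsilon}\mu(x)$ with probability tending to one. Hence, with probability tending to one,

$$T_N(x)-Y_N\ge\tfrac12cn\mu(x)-2Y_N\ge N^{1-\epsilon}\mu(x).\qquad\square$$

The next lemma shows that the optimality equations near $x$ and near $0$ almost determine the increments of $h$ at $x$. The error bound is uniform in $x$.

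**LEMMA 3.** *Let $P\in\mathscr P_m$, $\epsilon\ge0$, and let $k\ge C$ be an integer. Suppose that $g',h'$ satisfy, for all $y\in B_k(x)$ and all arcs $y\to z$,*
$$|h'(z)-h'(y)|\le kw(y),\qquad \Big|\max_b\mathscr L(y,b;p_y(b),h')-g'-h'(y)\Big|\le\epsilon w(y).$$
*Put $\psi=h'-h$ and $\eta=k^C(\epsilon+e^{-ck})$. Then $|g'-g|\le\eta$, and $|\psi(z)-\psi(x)|\le\eta w(x)$ whenever $x\to z$.*

## 5. The lower bound

The proof is a change of measure in the manner of Lai and Robbins (1985). It must hold uniformly over a growing set of pairs, so we need quantitative control of the modified laws. Part (ii) below is a quantitative form of Lemma 1(i) of Burnetas and Katehakis (1997).

**LEMMA 4.** *Let $P\in\mathscr P_m$, let $q\in\Theta(x,a)$ have entries at least $\delta$, and put $Q=Q(x,a;P,q)$.*

(i) *$Q\in\mathscr P_{m'}$, where $m'$ depends only on $m$ and $\delta$.*

(ii) *If $(x,a)$ is nonoptimal under $P$ and $qv_{x,a}\ge\delta$, then $\phi(x,b;Q)\ge c\delta w(x)$ for every $b\ne a$.*

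**THEOREM 2.** *If $\pi$ is UF and $P\in\mathscr P$ is separated, then uniformly over nonoptimal pairs,*
$$\mathbf E^{\pi,P}T_N(x,a)\ge\log^+(N\mu(x))/\mathbf K(x,a)-o(\log N).$$

**PROOF.** Fix $\epsilon>0$, and recall that $1/\mathbf K\le C$. If $1/\mathbf K(x,a)<\epsilon$ or $N\mu(x)<N^{2\epsilon}$, the main term is at most $C\epsilon\log N$. It suffices to treat the other pairs.

For each nonoptimal pair with $1/\mathbf K\ge\epsilon$, choose $q_{x,a}$ by Lemma 2(ii). For the remaining pairs take $q_{x,a}=p_x(a)$. Write $Q=Q_{x,a}$, and consider the event

$$E=\{T_N(x)-T_N(x,a)\ge N^{1-\epsilon}\mu(x)\}.$$

Condition (2.2), applied with no vector changed, gives $\mathbf E^PY_N=o(N^\alpha)$ for all $\alpha>0$. By Proposition 2(ii), $\mathbf P^P[E]\to1$ uniformly.

By Lemma 4(ii), $T_N(x)-T_N(x,a)\le Y_N^\delta(Q)$ for a small $\delta>0$ that does not depend on the pair. Condition (2.2) and the Markov inequality give, for large $N$ and uniformly,

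$$\mathbf P^Q[E]\le N^{2\epsilon}/(N\mu(x)).$$

By the chain rule, the information between the laws of the history under $P$ and $Q$ is $\mathbf E^PT_N(x,a)\,\mathbf I(p_x(a),q_{x,a})$. Passing to the indicator of $E$ cannot increase it, a step used in this form by Garivier, Ménard and Stoltz (2019). Therefore

$$(1+\epsilon)\mathbf K(x,a)\,\mathbf E^PT_N(x,a)\ge\mathbf P^P[E]\log\frac1{\mathbf P^Q[E]}-\log2\ge\log(N\mu(x))-2\epsilon\log N-o(\log N).$$

The claimed bound thus holds with error at most $C\epsilon\log N$ for all large $N$. Since $\epsilon$ is arbitrary, the theorem follows. □

**REMARK 1.** For a single fixed pair and a given $\epsilon$, the proof uses only $P$ and one law $Q$. Suppose a policy has regret $o(N^\alpha)$ for all $\alpha>0$ at a separated $P$ and at each $Q(x,a;P,q)$, with no uniformity. Then Proposition 1 and Fatou's lemma give $\liminf R_N^\pi(P)/\log N\ge\mathbf M(P)$, even if this series is infinite.

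## 6. Optimality of the local index policies

Fix $\pi_0\in\Pi_L$, $P\in\mathscr P_m$ and $\delta>0$. Call a pair *$\delta$-bad* if $\phi(x,a)\ge\delta w(x)$. Proposition 3 shows that rules (I) and (III) rarely use such a pair. Proposition 4 treats rule (II), which produces the leading term.

Call a pair *accurate* if $\|\hat p_y(b)-p_y(b)\|_1\le\lambda^{-1/6}$. Let $G_j$ be the event that, throughout stage $j$, every pair with at least $\sqrt\lambda$ observations is accurate.

By Lemma 1(ii), a state with $|y|\ge\lambda^2$ is visited by the end of the stage with probability at most $Ce^{\lambda-\lambda^2/m}$. The other states carry at most $C\lambda^{2d}$ pairs. Apply Hoeffding's inequality to each coordinate of these pairs and each sample size between $\sqrt\lambda$ and $\lambda^2$. This yields

$$\mathbf P[\bar G_j]\le C\exp(-c\lambda^{1/6}).\tag{6.1}$$

**LEMMA 5.** *There are $j_0$ and numbers $\xi_j\to0$, depending only on $m,d,\kappa,\delta$, with the following properties. Consider a period of stage $j\ge j_0$ and a state $x$ whose window is ready.*

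(i) *Suppose all pairs in the window are accurate. Then there is a local solution at $x$, and no greedy action at $x$ is $\delta$-bad. If $x$ requests a $\delta$-bad pair $(y,b)$, then $y\in B_k(x)$ and*
$$T_t(y,b)\le\ell_t(x)\big(1/\mathbf K(y,b)+\xi_j\big).$$

(ii) *Suppose $x$ makes no request, and*
$$n(y,b)\,\mathbf I(\hat p_y(b),p_y(b))\le\ell_t(x)\quad\text{for all pairs in the window.}\tag{6.2}$$
*Then there is a local solution at $x$, and no greedy action at $x$ is $\delta$-bad.*

**PROOF.** If $(y,b)$ is accurate and $h'$ obeys the increment bound in (3.1), then for large $j$,

$$|(\hat p_y(b)-p_y(b))h'|\le\lambda^{-1/6}kw(y)\le\varepsilon w(y).\tag{6.3}$$

By Lemma 1(iv), $(g,h)$ is therefore a local solution whenever all pairs in the window are accurate. Let $\eta$ be the number in Lemma 3 for $\epsilon=2\varepsilon$, and put $\zeta=2\varepsilon+2\eta$. Then $\zeta\to0$ as $j\to\infty$, and we take $j_0$ so large that $\zeta<\delta/2$.

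(i) A local solution exists, so requests concern only states in $B_k(x)$. By (6.3), the selected solution satisfies the true equations on $B_{2k}(x)$ with error at most $2\varepsilon w$. For $y\in B_k(x)$ we have $B_k(y)\subseteq B_{2k}(x)$, so Lemma 3 applies at $y$. Thus, for every $b$ and $q$,

$$\big|[\mathscr L(y,b;q,\hat h)-\hat g-\hat h(y)]-[\mathscr L(y,b;q,h)-g-h(y)]\big|\le2\eta w(y).\tag{6.4}$$

For a greedy action $a$ at $x$, relations (3.1), (6.3) and (6.4) give $\phi(x,a)\le\zeta w(x)$.

If $x$ requests a $\delta$-bad pair $(y,b)$, let $q$ attain the maximum in (3.2). For large $j$ the vector $\hat p_y(b)$ is positive, and hence so is $q$. By (6.4), $q(v_{y,b}+\zeta\mathbf 1)>0$. Since the pair is unsaturated,

$$T_t(y,b)=n(y,b)\le\ell_t(x)\big/K(\hat p_y(b),v_{y,b}+\zeta\mathbf 1).$$

By Lemma 2(i), $1/K$ is uniformly continuous on a compact neighborhood of $\mathscr K_\delta$. The claim follows.

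(ii) We have $\ell_t(x)\le3\lambda$. By (6.2) and Pinsker's inequality, every saturated pair in the window is accurate. If there were no local solution, the absence of requests would mean that all pairs in the window are saturated. Then $(g,h)$ would be a local solution, a contradiction.

Let $y\in B_k(x)$. If $(y,b)$ is unsaturated, it is not requested, so by (6.2),

$$\mathscr L(y,b;p_y(b),\hat h)\le\mathbf U^x(y,b)<\hat g+\hat h(y)-\varepsilon w(y).$$

An action attaining the maximum in (3.1) has index at least $\hat g+\hat h(y)-\varepsilon w(y)$, so it is saturated. Inequality (6.3) applies to all saturated pairs. Together these facts show that $(\hat g,\hat h)$ satisfies the true equations on $B_k(x)$ with error at most $2\varepsilon w$.

Lemma 3 now gives (6.4) at $y=x$. As in (i), every greedy action has $\phi(x,a)\le\zeta w(x)$. □

Call a visit to $x$ *early* if the window of $x$ is not ready, and *pending* if $x$ is making a request.

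**LEMMA 6.** *In stage $j$, the number of early visits to $x$ has mean at most $e^{Ck}\sqrt\lambda$. The number of pending visits has second moment at most $e^{Ck}\lambda^4$.*

**PROOF.** At an early visit, choose a state $y$ of the window that is not ready. At a pending visit, choose a state $y$ that carries a pair requested by $x$. Call the visit a success if the loop at $x$ that it starts contains $y$. By Lemma 1(i), a success has conditional probability at least $\rho=e^{-Ck}$.

In a successful early loop, either the stage ends or rule (I) is applied in the window. There can be at most $e^{Ck}\sqrt\lambda$ such loops.

Within a stage, the requests of $x$ can change only when $\ell_t(x)$ changes or an unsaturated pair in the window is used. If the request still stands when $y$ is reached, rule (I) or (II) uses an unsaturated pair at $y$. So in a successful pending loop the stage ends, or the level of $x$ changes, or an unsaturated pair in the window is used. The level changes at most $\lambda+1$ times. Hence there can be at most $e^{Ck}\lambda^2$ such loops.

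If at most $n$ trials can succeed, the number of trials is stochastically dominated by a sum of $n+1$ independent geometric variables with mean $1/\rho$. Both bounds follow. □

**PROPOSITION 3.** *For $N\ge3$, the expected number of uses of a given $\delta$-bad pair before period $N$ under rules* (I) *and* (III) *is at most $C\log^{2/3}N$. Consequently,*
$$\sup_{P\in\mathscr P_m}\mathbf E^{\pi_0,P}Y_N^\delta(P)\le C\log^{d+2}N.\tag{6.5}$$

**PROOF.** Every stage that starts before period $N$ has $\lambda\le2\log N$. Rule (I) therefore accounts for at most $1+\sqrt{2\log N}$ uses. The stages $j<j_0$ have bounded total length. In a stage $j\ge j_0$, divide the uses of $(x,a)$ under rule (III) into three kinds.

*Early visits.* By Lemma 6 these contribute at most $e^{Ck}\sqrt\lambda\le C\lambda^{2/3}$ in expectation.

*Pending visits.* By Lemma 5(i), these contribute only on $\bar G_j$. By Lemma 6, (6.1) and the Cauchy–Schwarz inequality, their expected contribution is at most $Ce^{Ck}\lambda^2\exp(-c\lambda^{1/6})\le C$.

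*Other visits.* By Lemma 5(ii), these contribute only when (6.2) fails. The empirical law $\hat p$ of $n$ independent observations from a law $p$ on at most $m$ points satisfies

$$\mathbf P[n\mathbf I(\hat p,p)>s]\le(n+1)^me^{-s}$$

(Cover and Thomas 2006, Theorem 11.2.1). Take a union bound over the pairs in the window and the sample sizes up to $\lambda^2$. The probability that (6.2) ever fails in the stage while $\ell_t(x)=i+\sqrt\lambda$ is then at most $e^{Ck}\lambda^2(\lambda^2+1)^me^{-i-\sqrt\lambda}$. There are at most $e^i$ visits to $x$ at this level, and $0\le i\le\lambda+1$. The expected contribution is again at most $C$.

Summing over the stages proves the first claim.

Rule (II) uses only unsaturated pairs, so it uses each pair at most $4\log^2N$ times. There are $O(\log^dN)$ pairs with $|x|\le2m\log N$, and Proposition 1 bounds the visits to all other states. This gives (6.5). □

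**PROPOSITION 4.** *Let $P$ be separated. Uniformly over nonoptimal pairs, the expected number of uses of $(x,a)$ before period $N$ under rule* (II) *is at most $\log^+(N\mu(x))/\mathbf K(x,a)+o(\log N)$.*

**PROOF.** Take $\delta\le\delta_0(P)$ and put $L=\log N$. By (6.5) and Proposition 2(i), $\mathbf ET_N(z)\le C(N\mu(z)+L^{d+2})$ for all $z$. Let $H$ be the event that

$$T_N(z)\le e^{\sqrt L}(1+N\mu(z))\qquad\text{for all }z\in S,$$

and that $G_j$ holds for every stage with $L^{1/3}\le\lambda\le2L$.

Use the Markov inequality for the $O(L^{2d})$ states with $|z|<L^2$, Lemma 1(ii) for the remaining states, and (6.1) for the events $G_j$. This gives $\mathbf P[\bar H]=o(L^{-2})$. Since rule (II) uses the pair at most $4L^2$ times, the contribution of $\bar H$ is $o(1)$.

Suppose that $H$ occurs and that a state $z$ requests $(x,a)$ in a period $t<N$. If $\lambda<L^{1/3}$, then $T_t(x,a)<L^{2/3}$. Otherwise Lemma 5(i) applies at $z$, and $x\in B_k(z)$. By (4.1), $\mu(z)\le e^{Ck}\mu(x)$, so

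$$\ell_t(z)\le\log^+(N\mu(z))+C\sqrt L\le\log^+(N\mu(x))+C'\sqrt L.$$

In both cases

$$T_t(x,a)\le\log^+(N\mu(x))/\mathbf K(x,a)+o(L),$$

where the remainder is deterministic and uniform over pairs. Every use increases $T_t(x,a)$ by one. The number of uses under rule (II) therefore exceeds this bound by at most one. □

**THEOREM 3.** *Every $\pi_0\in\Pi_L$ is UF. For separated $P\in\mathscr P$, uniformly over nonoptimal pairs,*
$$\mathbf E^{\pi_0,P}T_N(x,a)\le\log^+(N\mu(x))/\mathbf K(x,a)+o(\log N).$$

**PROOF.** By Lemma 4(i), the laws in (2.2) all lie in a single class $\mathscr P_{m'}$, so (6.5) implies (2.2). The bound on the counts is the sum of the bounds in Propositions 3 and 4. □

## 7. Models covered by the theorem

**MODEL 1 (FINITE MODELS).** Let $S$ be finite and let every deterministic stationary policy be irreducible. Fix a state $y$. The sets of states from which $y$ can be avoided surely for $n$ periods decrease with $n$, and stabilize after at most $|S|$ steps. A nonempty limit would be closed under some stationary policy, contrary to irreducibility.

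So under every policy, $y$ is reached within $|S|$ periods with probability bounded away from zero. Hitting times then have uniform exponential tails. Assumption (A) holds with $d=\kappa=0$, $Z(x)=S$, $x^-=0$ and $D(x)=\{0\}$.

**MODEL 2 (SYSTEMS WITH RESTARTS).** Suppose that (A1) holds and that $S^+(x,a)$ is independent of $a$ and contains $0$. An example is a network of $d$ queues with bounded jumps that is cleared at random times. Conditions (A2) to (A4) hold after enlarging $m$, with $Z(x)=\{x\}\cup S^+(x,a)$, $x^-=0$ and $D(x)=\{0\}$. No drift condition is needed.

**MODEL 3 (ONE-DIMENSIONAL QUEUES).** Let $S=\{0,1,\dots\}$, and let (A1) hold with $d=1$. Suppose there are positive integers $J,\bar x$ and a number $\theta>0$ such that, under every policy:

- one transition changes the state by at most $J$;
- from $x$, each of the states $x\pm1$ in $S$ is visited within $J$ periods with probability at least $\theta$;
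- $\mathbf E_xX_J\le x-\theta$ for $x\ge\bar x$.

These conditions allow batch arrivals and services, and finitely many phases coded into the state.

Condition (A2) follows by moving from neighbor to neighbor. Apply Azuma's inequality to $X_0,X_J,X_{2J},\dots$. It shows that the time needed to get below a level $n\ge\bar x$, from a bounded distance above it, has an exponential tail uniformly in $n$. From below $\bar x$, state $0$ is reached within $J\bar x$ periods with probability at least $\theta^{\bar x}$. Repeated trials give (A3), and exponential tails for $\tau(0)$ from any fixed finite set.

For (A4), let $n_1=J^2+J+1$, and let $Z(x)$ consist of the states between $x-n_1$ and $x+n_1$. If $x<2n_1+\bar x$, take $x^-=0$ and $D(x)=\{0\}$. Otherwise take

$$x^-=x-n_1,\qquad D(x)=\{x^-\}\cup\{x^--n_1,\dots,x^--J^2-1\}.$$

The interval in $D(x)$ cannot be jumped over, so $\tau(D(x))$ has the required tail. From $y\in Z(x)$, with probability at least $\theta^{2n_1}$, the process descends to $x^-$ one neighbor at a time, using at most $J$ periods for each. Such a path misses the interval. This proves (A4).

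The theorem has three limitations. Networks without restarts need not satisfy (A4). For laws that are not separated, we prove (6.5) but no exact formula. If the hypothesis of Theorem 1(iv) fails, the remainder in (ii) may exceed $\mathbf M_N(P)$, as it does in the finite theory when $\mathbf M(P)=0$.

## Appendix A

**PROOF OF LEMMA 1.** (i) Given a policy $\pi$, let $\pi'$ restart $\pi$ at every return to $x$.

First suppose that $y\ne x$ is within $n$ arcs of $x$. By (A2), $\pi'$ reaches $y$ within $mn$ periods with probability at least $m^{-n}$, and hence during its first $mn$ loops. Therefore

$$\mathbf P_x^\pi[\tau(y)<\tau^+(x)]\ge m^{-n}/(mn).$$

In particular, an excursion visits $x\ne0$ with probability at least $e^{-C|x|}$. Apply (A3) to a policy that switches to an arbitrary policy on reaching $x$. This gives, for every policy,

$$\mathbf E_x\,e^{\tau(0)/m}\le me^{C|x|}.\tag{A.1}$$

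Let $x\ne0$ and $\beta=\mathbf P_x^\pi[\tau^+(x)<\tau(0)]$. Under $\pi'$ we have $\mathbf P_x[\tau(0)>i]\ge\beta^i$ for all $i$, so (A.1) forces $\beta\le e^{-1/m}$.

If $y$ is within $n$ arcs of $0$, then with probability at least $(1-e^{-1/m})m^{-n}$, the policy $\pi'$ reaches $0$ in its first loop and $y$ at most $mn$ periods later. It then reaches $y$ during its first $mn+1$ loops. Dividing by $mn+1$ completes the proof.

(ii) If $|X_t|\ge n\ge1$, then for some $i\ge n$ an excursion started in period $t-i$ and lasted more than $i$ periods. By (A3), this has probability at most $\sum_{i\ge n}me^{-i/m}$. From an initial state $x$, use in addition (A.1) and the bound $|X_t|\le|x|+\tau(0)$ for $t\le\tau(0)$.

(iii) Define

$$H(x;\gamma)=\sup_\pi\mathbf E_x^\pi\sum_{t<\tau^+(0)}\big(r(X_t,A_t)-\gamma\big).$$

Since $|X_t|\le|x|+t$, (A3) and (A.1) give $|H(x;\gamma)|\le C(1+|\gamma|)(1+|x|)^{\kappa+1}$. The difference quotients of $H(0;\cdot)$ lie in $[-C,-1]$, so this function has a zero $g$ with $|g|\le C$. Put $h=H(\cdot\,;g)$. Conditioning on the first transition and using $h(0)=0$ gives (2.1).

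(iv) By (A4), there is a constant $C_2$ such that

$$\mathbf P_y[X_\tau=x^-,\ \tau\le C_2]\ge1/(2m),\qquad y\in Z(x),\quad\tau=\tau(D(x)).\tag{A.2}$$

In particular $x^-$ is within $C_2$ arcs of $x$. Put $x_0=x$ and $x_{i+1}=x_i^-$. Then $Z(x_i)$ lies within $C_2i+m$ arcs of $x$. For a function $u$, let $\omega_i(u)$ be its maximum minus its minimum on $Z(x_i)$.

Let $\tau=\tau(D(x_i))$. Suppose that for each $y\in Z(x_i)$ there are policies $\pi_1,\pi_2$ with

$$\mathbf E_y^{\pi_1}u(X_\tau)-s\le u(y)\le\mathbf E_y^{\pi_2}u(X_\tau)+s.\tag{A.3}$$

Under both policies $X_\tau$ lies in $Z(x_{i+1})$, and equals $x_{i+1}$ with probability at least $1/m$. Cancelling this common mass, as in Doeblin's classical argument, gives

$$\omega_i(u)\le(1-1/m)\,\omega_{i+1}(u)+2s.\tag{A.4}$$

Now sum (2.1) up to time $\tau$ under an optimal stationary policy. This is justified because $h$ grows polynomially and $\tau$ has an exponential tail. We obtain (A.3) for $u=h$, with $s=C(1+i)^\kappa w(x)$. By (iii), $\omega_i(h)$ grows at most polynomially in $i$. Iterating (A.4) indefinitely yields $\omega_0(h)\le Cw(x)$. □

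**PROOF OF LEMMA 2.** (i) Pinsker's inequality gives $K>0$. The constraint $qv>0$ is open, so $K$ is upper semicontinuous.

For lower semicontinuity, let $(p_n,v_n)\to(p,v)$ in the domain, with $q_nv_n>0$ and $\mathbf I(p_n,q_n)\to s<\infty$. Along a subsequence $q_n\to q$, where $q$ is positive, $qv\ge0$ and $\mathbf I(p,q)=s$. Since $pv<0$, the vector $v$ has a negative entry. It must then have a positive entry as well. Moving a little mass of $q$ to that entry shows that $K(p,v)\le s$. Thus $K$ is continuous with values in $(0,\infty]$.

(ii) The set $\mathscr K_\delta\cap\{1/K\ge\epsilon\}$ is compact. At each of its points choose a positive $q$ with $qv>0$ and $\mathbf I(p,q)<(1+\epsilon)K(p,v)$. In a neighborhood of that point the second inequality persists, and $qv$ stays above half its value. A finite subcover supplies $\delta_1$. □

**PROOF OF LEMMA 3.** Let $f$ be an optimal stationary policy. Let $f'$ attain the maximum in the hypothesis on $B_k(x)$, and extend it arbitrarily elsewhere. Subtracting (2.1) gives, for $y\in B_k(x)$,

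$$p_y(f(y))\psi-\epsilon w(y)\le\psi(y)+g'-g\le p_y(f'(y))\psi+\epsilon w(y).\tag{A.5}$$

By Lemma 1(iv), the increments of $\psi$ along arcs leaving such a state $y$ are at most $2kw(y)$ in absolute value. Hence $|\psi(y)-\psi(0)|\le k^C$ within $k$ arcs of $0$, and

$$|\psi(y)-\psi(x)|\le k^Cw(x)\qquad\text{within $k$ arcs of }x.\tag{A.6}$$

Start at $0$, and sum the two sides of (A.5) up to $\sigma=\min\{\tau^+(0),k\}$, under $f$ and $f'$ respectively. We have $\mathbf E\sigma\ge1$, and $X_\sigma=0$ except with probability at most $me^{-k/m}$. It follows that

$$|g'-g|\le k^C(\epsilon+e^{-ck}).$$

Let $x_i$ be as in the proof of Lemma 1(iv), and put $i_0=\lfloor k/(4C_2)\rfloor$. If $k\ge4m$ and $i\le i_0$, then $Z(x_i)$ lies within $k/2$ arcs of $x$.

Take $i<i_0$, $y\in Z(x_i)$ and $\tau=\tau(D(x_i))$. Start at $y$ and sum (A.5) up to $\sigma=\min\{\tau,\lfloor k/2\rfloor\}$. All states visited up to time $\sigma$ are within $k$ arcs of $x$, and so is $X_\tau\in Z(x_{i+1})$. By (A.6) and (A4), replacing $\psi(X_\sigma)$ by $\psi(X_\tau)$ changes the expectation by at most $k^Ce^{-ck}w(x)$.

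Thus (A.3) holds for $u=\psi$, with $s=k^C(\epsilon+e^{-ck})w(x)$. By (A.4) and (A.6),

$$\omega_0(\psi)\le2ms+(1-1/m)^{i_0}k^Cw(x).$$

After adjusting $c$ and $C$, this is the required bound. □

**PROOF OF LEMMA 4.** (i) The ratio of a transition probability under $Q$ to the corresponding one under $P$ lies in $[\delta,m]$. So (A1) and (A2) persist with a larger constant. By (A.2), so does the probability bound in (A4).

It remains to treat the exponential moments. Let $y$ and $\tau$ be an initial state and a time occurring in (A3) or (A4), and let $D$ be the target set of $\tau$. If $x\in D$, the modified vector is used at most once before $\tau$, and $\mathbf E^Q_ye^{\tau/m}\le m^2$.

Suppose $x\notin D$, and put

$$\alpha_1=\sup_\pi\mathbf E_y^P\big[e^{\tau(x)/m};\ \tau(x)<\tau\big],\qquad \alpha_2=\sup_\pi\mathbf E_x^Pe^{\tau(D)/m}.$$

If $\alpha_1=0$, the modification has no effect before $\tau$. Otherwise, concatenating policies shows that $\alpha_1\alpha_2\le m$, so $\alpha_2<\infty$.

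Let $E=\{\tau^+(x)<\tau(D)\}$. Restarting a policy at each return to $x$ shows that every power of $\mathbf E_x^P[e^{\tau^+(x)/m};E]$ is at most $\alpha_2$. This expectation is therefore at most $1$, and $\mathbf P_x^P[E]\le e^{-1/m}$.

A path from $x$ stopped at $\min\{\tau^+(x),\tau(D)\}$ uses the modified vector at most once. Hence, for every policy,

$$\mathbf E_x^Q[e^{\tau^+(x)/m};E]\le m,\qquad \mathbf P_x^Q[E]\le1-\delta(1-e^{-1/m}),\qquad \mathbf E_x^Q[e^{\tau(D)/m};\bar E]\le m\alpha_2.$$

By Hölder's inequality there are $s,\beta\in(0,1)$, depending only on $m$ and $\delta$, such that $\mathbf E_x^Q[e^{s\tau^+(x)/m};E]\le\beta$. Split a path that meets $x$ into its first passage to $x$, its loops at $x$, and its final passage to $D$. This gives

$$\mathbf E_y^Qe^{s\tau/m}\le m+\alpha_1\sum_{n\ge0}\beta^n\,m\alpha_2\le m+\frac{m^2}{1-\beta}.$$

(ii) Let $g_Q,h_Q$ solve (2.1) for $Q$. Put $\Delta=g_Q-g$, $\psi=h_Q-h$ and $u=\psi(x)-\psi$. A policy that is optimal for $P$ never uses $(x,a)$, so it has the same average reward under $Q$. Hence $\Delta\ge0$.

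Let $f$ be an optimal stationary policy for $Q$. For $y\ne x$, the two optimality equations give $\Delta+\psi(y)\le p_y(f(y))\psi$. Therefore

$$u(y)\ge p_y(f(y))u\quad(y\ne x),\qquad u(x)=0.$$

Under $f$, state $x$ is reached almost surely, and $u(X_t)$ is bounded in $L^2$ by Lemma 1. Optional stopping shows that $u\ge0$.

Let $b\ne a$ and $x\to z$ with $z\ne x$. Take $b$ at $x$ and then follow $f$. By Lemma 1(i), $z$ is reached before the return to $x$ with probability at least $c$, where we may take $c\le1$. The supermartingale inequality gives $p_x(b)u\ge cu(z)$. This also holds for $z=x$, so $p_x(b)u\ge c\,qu$.

The optimality equation for $Q$ at the pair $(x,a)$ gives $\Delta+qu\ge w(x)\,qv_{x,a}\ge\delta w(x)$. Consequently,

$$\phi(x,b;Q)=\phi(x,b;P)+\Delta+p_x(b)u\ge c(\Delta+qu)\ge c\delta w(x).\qquad\square$$

## Appendix B

In both examples $S=\{0,1,\dots\}$. Under action $a$, the state moves from $x$ to $\max\{x-1,0\}$ with an unknown probability $s(x,a)\in(0,1)$, and to $x+1$ otherwise. Both are instances of Model 3 with $J=1$.

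**EXAMPLE 1 (SERVICE RATE CONTROL).** Let $r(x,a)=-x^\kappa-c_a$, with $\kappa>0$ and actions $a=1,\dots,n$. Suppose that the true law satisfies $s(x,a)\to s_a$ as $x\to\infty$, where $1/2<s_1<\dots<s_n<1$. The controller is not told that these limits exist.

By (2.1),

$$h(x-1)-h(x)=\min_\pi\mathbf E_x^\pi\sum_{t<\tau(x-1)}(X_t^\kappa+c_{A_t}+g)\sim\frac{x^\kappa}{2s_n-1}.$$

Indeed, the passage time has a uniform exponential tail, and by optional stopping its least mean tends to $1/(2s_n-1)$.

It follows that action $n$ is the only optimal action for large $x$. For $a<n$,

$$\phi(x,a)\sim\frac{2(s_n-s_a)}{2s_n-1}\,x^\kappa,\qquad \mathbf K(x,a)\to\mathbf I(s_a,s_n),$$

where $\mathbf I$ is now the information between Bernoulli laws. The second limit holds because $a$ overtakes $n$ when its service probability exceeds $s(x,n)+O(x^{-\kappa})$.

So $P$ is separated and, for $n\ge2$, satisfies the hypothesis of Theorem 1(iv). The balance equations give $\log\mu(x)\sim-\gamma x$, with $\gamma=\log(s_n/(1-s_n))$. Replacing the sum in (1.1) by an integral, we obtain

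$$R_N^{\pi_0}(P)\sim\frac{2}{(\kappa+1)(\kappa+2)(2s_n-1)\gamma^{\kappa+1}}\left(\sum_{a<n}\frac{s_n-s_a}{\mathbf I(s_a,s_n)}\right)\log^{\kappa+2}N,$$

and no UF policy has a smaller constant.

Here $\mathbf M(P)=\infty$. By Remark 1, no policy has regret $O(\log N)$ at $P$ and at every law that differs from $P$ in one transition vector.

**EXAMPLE 2 (CLOSE TIES).** Take two actions, $r(x,a)=-x$, and all laws with $2/3\le s(x,a)\le3/4$. These laws lie in one class $\mathscr P_m$, and form a compact metrizable space in the product topology. We show that, for every policy and every $\alpha\in(0,1/2)$, one of them has $\limsup R_N/N^\alpha=\infty$.

Suppose not. Each $R_N$ is a continuous function of finitely many coordinates, so the sets $\{P:\sup_NR_N(P)/N^\alpha\le i\}$, $i\ge1$, are closed and cover the space. By Baire's theorem one of them has an interior point. For every sufficiently large $x$, it therefore contains a law together with all its modifications at state $x$ within the family.

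Fix such an $x$, so large that $h(x-1)-h(x+1)\ge1$ throughout the family. This is possible by the passage time representation in Example 1, since $|g|\le C$. For large $N$, let $P_\pm$ be the modifications with $s(x,1)=0.7\pm N^{-1/2}$ and $s(x,2)=0.7$. Action 2 is nonoptimal at $x$ under $P_+$, and action 1 under $P_-$, each with $\phi\ge N^{-1/2}$.

Under both laws, (A3) and Lemma 1(i) give $T_N(x)\ge2\rho N$ with probability tending to one, for some $\rho>0$ depending on $x$. The information $I_N$ between the two laws of the history is bounded in $N$. For $E=\{T_N(x,2)\ge\rho N\}$, the Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) gives

$$\mathbf P^{P_+}[E]+\mathbf P^{P_-}[\bar E]\ge\tfrac12e^{-I_N}.$$

Thus, under one of the two laws, the nonoptimal action at $x$ is used at least $\rho N$ times with probability bounded away from zero. By Proposition 1, the regret under that law is at least a constant times $\sqrt N$. This contradicts the bound $iN^\alpha$.
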